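# Best Policy Learning from Trajectory Preferences: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Sampling for Preference Learning (PSPL) learns a policy from $N$ offline and $K$ online trajectory comparisons. Its published guarantee (Agnihotri et al., 2026, Theorem 4.4) says that simple regret decays exponentially in $N$ and at rate $\widetilde O(\sqrt{S^2AH^3/K})$ in $K$. We set out to simplify the proof, but the theorem is false as stated: on a two-armed bandit, no learner satisfies it. We therefore prove a weaker, corrected theorem. It holds for every prior and concerns the last policy that PSPL samples. It keeps the term $\sqrt{S^2AH^3/K}$ and a multiplicative gain from offline data, and adds terms for reward learning and rater bias. The proof is short and self-contained, and rests on a triangle inequality for confidence widths. Exponential decay in $N$ is recovered for an unbiased rater under coverage and gap conditions.

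## 1 Introduction

In preference-based reinforcement learning (PbRL), the learner never observes a reward. It shows a rater two trajectories and is told which one the rater prefers. Often a batch of such comparisons already exists, and only a limited number of new ones can be requested. How good a policy can be learned from the two sources together?

Agnihotri, Jain, Ramachandran and Wen (2026), henceforth AJRW, introduced PSPL for this problem. Their analysis combines a monotonicity lemma, an infinite-visitation argument, lower bounds on visit counts, and a case analysis of a count-based policy estimator. We show that its conclusion fails, so it cannot be proved at full strength by any argument. Our corrected bound needs none of these four ingredients.

**Relevance to RLHF.** The correction affects what one should expect from human feedback. More labels cannot remove a rater's persistent error. A very decisive rater can also be harder to learn from, because nearly deterministic labels reveal the order of outcomes and little about their values.

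We make three contributions: (i) we refute the published bound for every learner, (ii) we give a short proof of a prior-dependent bound for the final PSPL sample, with conditions for exponential decay in $N$, and (iii) we give examples showing why our main changes to the statement are needed.

**Related Work.** Two-sample posterior sampling was studied by Wu and Liu (2016) for dueling bandits and by Novoseller et al. (2020) for PbRL. Apart from AJRW, the closest result is that of Wu and Sun (2024), who bound the cumulative Bayesian regret of a variant that compares consecutive policies; see also Feng and Fu (2025). A cumulative bound controls the policy of a random episode, but does not by itself control the last one. Analysis by confidence widths is due to Russo and Van Roy (2014) and Osband et al. (2013). The prior-dependent factor, and its comparison with an arbitrary offline estimator, come from Hao et al. (2023). Our estimation lemmas adapt arguments of Kearns and Singh (2002), Awerbuch and Kleinberg (2008), Filippi et al. (2010) and Abbasi-Yadkori et al. (2011), and we reprove what we need. Our lower bounds for arbitrary learners use Le Cam's two-point method. One of them quantifies an observation of Wang et al. (2023) about noiseless comparisons. *We are not aware of an earlier refutation of the PSPL bound, or of an earlier use of the last-iterate reduction (8) for preference feedback.*

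## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution and an unknown transition kernel $\eta$. Write $P^\pi_p$ for the law of the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ under policy $\pi$ and kernel $p$. We use $\mathrm{TV}$ for total variation distance and set $\|x\|_V^2=x^\top Vx$.

**Trajectory embedding.** The known features $\phi(\tau)=\sum_h\phi(s_h,a_h)\in\mathbb R^d$ satisfy $\|\phi(\tau)\|_1\le B$. The return is $\langle\phi(\tau),\theta\rangle$, with $\theta$ unknown. Let $\mathcal Z$ be the finite set of all differences $\phi(\tau)-\phi(\tau')$, and put
$$\operatorname{osc}(v)=\max_{z\in\mathcal Z}|\langle z,v\rangle|\le 2B\|v\|_\infty .$$

**Preference Modeling.** The rater uses $\vartheta=\theta+\xi$, where $\xi\sim\mathcal N(0,I_d/\lambda^2)$ is drawn once, independently of $(\theta,\eta)$. We allow $\lambda=\infty$, meaning $\xi=0$. The rater prefers $\tau$ to $\tau'$ with probability $\sigma(\beta\langle\phi(\tau)-\phi(\tau'),\vartheta\rangle)$, where $\sigma(x)=1/(1+e^{-x})$ and $\beta>0$. On an interval $[-R,R]$, the slope of $x\mapsto\sigma(\beta x)$ is at least $1/\kappa$, where
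$$\kappa=\kappa(R)=\frac{2+e^{\beta R}+e^{-\beta R}}{\beta}\ \ge\ \frac{4+\beta^2R^2}{\beta}\ \ge\ 4R .$$

**Offline Dataset.** The dataset $\mathcal D_0$ contains $N$ labeled trajectory pairs. Actions are chosen by any nonanticipating rule, transitions follow $\eta$, and labels come from the rater.

**Learning Objective.** Let $J_{v,p}(\pi)=\mathbb E_{\tau\sim P_p^\pi}\langle\phi(\tau),v\rangle$. Optimal policies are taken to be deterministic and Markov, with a fixed tie-breaking rule. If $\pi^\star$ is optimal for $(\theta,\eta)$, the simple regret of $\pi$ is the random variable
$$\mathrm{SR}(\pi)=J_{\theta,\eta}(\pi^\star)-J_{\theta,\eta}(\pi).$$

*Remark.* AJRW use linear rewards, a Gaussian prior on $\theta$, and rewards in $[0,1]$. These are compatible only in degenerate cases. Our counterexample has both a linear and a bounded version. Our upper bounds allow any prior on $(\theta,\eta)$, including Gaussian and bounded priors on $\theta$.

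## 3 The PSPL Algorithm

Let $\Theta=(\theta,\vartheta,\eta)$. Let $\mathcal F_k$ be generated by $\mathcal D_0$ and everything drawn or observed before episode $k$.

> **PSPL (AJRW).** For $k=1,\dots,K$:
> 1. Draw $\Theta_k^{(0)},\Theta_k^{(1)}$ independently from the posterior of $\Theta$ given $\mathcal F_k$.
> 2. Let $\pi_k^{(i)}$ be optimal for the $(\theta,\eta)$ coordinates of $\Theta_k^{(i)}$.
> 3. Run both policies and have the rater compare the two trajectories.
>
> **Output** the optimal policy $\hat\pi$ for $(\hat\theta,\hat\eta)$, where $\hat\Theta=(\hat\theta,\hat\vartheta,\hat\eta)$ is a posterior draw given $\mathcal F_{K+1}$.

We use the exact joint posterior. When it factorizes, this is the same as sampling rewards and transitions separately, as AJRW do. Their proof analyzes the sampled output above, although their Algorithm 1 outputs the policy of the maximum a posteriori (MAP) model. Our counterexample covers both outputs.

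The upper bounds use two properties of the sampling rule:
$$\Theta,\Theta_k^{(0)},\Theta_k^{(1)}\text{ are i.i.d. given }\mathcal F_k,\qquad \Theta,\hat\Theta\text{ are i.i.d. given }\mathcal F_{K+1}.\tag{1}$$

## 4 Theoretical Analysis of PSPL

We first refute the published theorem. We then rebuild its two parts: a prior-dependent regret bound, and an estimate of the gain from offline data. All proofs are in Appendix A.

### 4.1 The published bound fails

**Claim** (AJRW, Theorem 4.4). *For $\delta_1\in(0,1/3)$ and $N>2$, with probability at least $1-3\delta_1$, the simple regret of PSPL is at most*
$$\sqrt{\frac{20\,\delta_2S^2AH^3\ln(2KSA/\delta_1)}{2K(1+\ln(SAH/\delta_1))-\ln(SAH/\delta_1)}},\tag{2}$$
*where*
$$\delta_2=2e^{-N(1+\gamma)^2}+e^{-N(1-\gamma)^3/4},\qquad \gamma=e^{-\beta B\sqrt{2\ln(2\sqrt dN)}/\lambda-\beta\Delta_{\min}}+\frac1N,$$
*and $\Delta_{\min}$ is the smallest absolute return difference among the offline pairs.*

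Take $S=H=d=1$, actions $a=\pm1$, features $\phi(a)=a/2$, $B=1/2$ and $\theta\sim\mathcal N(0,1)$. Let every offline pair compare the two actions.

**Theorem 4.1.** *In this instance, let $m=\beta(N+K)$ or $m=\lambda$, and suppose $1/2\le m<\infty$. The output of every learner satisfies*
$$\Pr\Big(\mathrm{SR}\ge\frac1{8m}\Big)\ge\frac1{50m}.$$
*Consequently the Claim is false. For example, it fails for every $K\ge1$ when $\beta=\lambda=4$, $N=400$ and $\delta_1=10^{-3}$.*

Appendix A.3 shows that the Claim also fails if rewards are clipped to $[0,1]$, if $\vartheta$ is redrawn for each label, or if regret is averaged over the prior or the posterior.

*Remark.* Two steps of the published argument are invalid. The proof of AJRW's Lemma A.5 uses $w_e(s,a)/4\ge H\ln(SAH/\delta')+H$. Here $w_e(s,a)$ is an expected visit count in one episode, so it is at most $H$. The proof of their Theorem A.6 treats $c_h(s)+N$ as $\mathrm{Bin}(2N,1-\gamma)$, where $c_h(s)$ counts winning minus losing visits. However, $\sum_sc_h(s)=0$ identically.

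### 4.2 General prior-dependent regret bound

Let $q=\Pr(\mathrm{SR}(\hat\pi)>0)$. This quantity takes the place of $\delta_2$.

**Theorem 4.2.** *Fix any prior and $K\ge1$. Let $R>0$ satisfy $\Pr(\operatorname{osc}(\vartheta)>R)\le K^{-2}$ and $\mathbb E[\operatorname{osc}(\theta)^4]\le R^4$. With $\kappa=\kappa(R)$, define*
$$\Psi=\frac{\big(60R\sqrt{S^2AH}+5\kappa d\big)\ln(3SAHK^3)}{\sqrt K}+\frac{4B\sqrt{2\ln(2ed)}}{\lambda}.$$
*Then*
$$\mathbb E[\mathrm{SR}(\hat\pi)^2]\le\Psi^2\qquad\text{and}\qquad \mathbb E[\mathrm{SR}(\hat\pi)]\le\sqrt q\,\Psi .$$
*Moreover, $q\le2\Pr(\bar\pi\ne\pi^\star)$ for every policy estimate $\bar\pi$ that is a function of $\mathcal D_0$.*

For rewards in $[0,1]$ and $\lambda=\infty$, we may take $R=H$ and obtain
$$\mathbb E[\mathrm{SR}(\hat\pi)]=\widetilde O\Big(\sqrt{q\,(S^2AH^3+\kappa^2d^2)/K}\Big).$$
For a Gaussian prior, with the other parameters fixed, we may take $R=O(\sqrt{\ln 2K})$. The first term of $\Psi$ is then $K^{-1/2+o(1)}$. By Theorem 4.1, some term that persists as $K\to\infty$ is unavoidable for finite $\lambda$.

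The theorem also gives $\Pr(\mathrm{SR}(\hat\pi)>t)\le\min\{q,\Psi^2/t^2\}$. This dependence on the confidence level is weaker than that asserted in (2).

### 4.3 Incorporating offline preferences

Fix $c,\Delta>0$. Let $\mathcal E$ be the event that the following conditions hold.

- **Coverage.** The offline feature differences $\bar z_n$ satisfy $\sum_n\bar z_n\bar z_n^\top\succeq cNzz^\top$ for every $z\in\mathcal Z$. If $H>1$, each state-action pair also has at least $cN$ recorded transitions.
- **Gap.** Every suboptimal deterministic Markov policy has regret greater than $\Delta$.

**Theorem 4.3.** *For every $R>0$, with $\kappa=\kappa(R)$,*
$$\begin{aligned}q\le{}&\Pr(\mathcal E^c)+2\Pr(\operatorname{osc}(\vartheta)>R)\\&+12SAHN\exp\Big(-\frac{cN\Delta^2}{24\kappa^2d+160R^2H^2S}\Big)+4d\exp\Big(-\frac{\lambda^2\Delta^2}{128B^2}\Big).\end{aligned}$$

Suppose that rewards lie in $[0,1]$, $\lambda=\infty$, and $\mathcal E$ holds almost surely. With $R=H$, only the third term remains. Theorem 4.2 then has the form intended by the Claim: an exponentially small factor in $N$ multiplied by $\widetilde O(K^{-1/2})$.

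Finally, Theorem 4.2 cannot have polynomial dependence on $\beta$, and it does not extend to the MAP output.

**Proposition 4.4.** *There are instances with rewards in $[0,1]$, $\lambda=\infty$ and $A=H=2$ that have the following properties.*

*(a) With $S=d=3$, every learner has $\mathbb E[\mathrm{SR}]\ge1/24$ whenever $N+K\le e^{\beta/3}/2$.*

*(b) With $d=\beta=1$, $N=3$, $S$ sufficiently large and $K=\lfloor2^{S/2}\rfloor$, PSPL with the MAP output has $\mathbb E[\mathrm{SR}]\ge1/(5S^3)$.*

## 5 Conclusion

No learner can attain the published PSPL guarantee. A corrected guarantee for the final posterior sample follows from standard confidence sets and a triangle inequality. We do not claim that its dependence on $S$, $H$, $d$ or the confidence level is optimal.

## A Appendix

### A.1 Prior-dependent analysis

If $\mathcal Z=\{0\}$, every policy is optimal. Otherwise we may assume that $\mathcal Z$ spans $\mathbb R^d$, since carrying out the matrix computations on its span only lowers the dimension. Choose $b_1,\dots,b_d\in\mathcal Z$ maximizing $|\det(b_1,\dots,b_d)|$, and set $V_1=\sum_ib_ib_i^\top$. By Cramer's rule, every $z\in\mathcal Z$ has coordinates in $[-1,1]$ in this basis. Hence $\|z\|_{V_1^{-1}}^2\le d$.

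Consider any $T$ sequentially collected comparisons. Let $z_t$ be the feature difference of pair $t$, and let $y_t$ indicate that its first trajectory won. Let $n_k(s,a)$ count the transitions from $(s,a)$ in the first $k-1$ pairs. Let $\hat p_k(\cdot|s,a)$ be their empirical law, chosen arbitrarily if there are none. For $\delta\in(0,1]$, set
$$L=\ln\frac{3SAHT}{\delta},\qquad V_k=V_1+\sum_{t<k}z_tz_t^\top,\qquad g_k(v)=\sum_{t<k}\big(y_t-\sigma(\beta\langle z_t,v\rangle)\big)z_t .$$
For $k\le T+1$ we have $\operatorname{tr}(V_1^{-1}V_k)\le d(1+T)$, so the AM–GM inequality gives
$$\ln(\det V_k/\det V_1)\le d\ln(1+T).\tag{3}$$
Let $\mathcal C_k$ be the set of pairs $(v,p)$, with $p$ a transition kernel, such that
$$\operatorname{osc}(v)\le R,\qquad \|g_k(v)\|^2_{V_k^{-1}}\le \frac{dL}2,\qquad n_k(s,a)\,\mathrm{TV}\big(p(\cdot|s,a),\hat p_k(\cdot|s,a)\big)^2\le SL\quad\forall s,a.$$

**Lemma A.1** (Confidence sets). *Outside an event of probability at most $2\delta$, the condition $\operatorname{osc}(\vartheta)\le R$ implies $(\vartheta,\eta)\in\mathcal C_k$ for all $k\le T+1$. Any $(v,p),(v',p')\in\mathcal C_k$ satisfy*
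$$\|v-v'\|_{V_k}^2\le3\kappa^2dL,\qquad \mathrm{TV}\big(p(\cdot|s,a),p'(\cdot|s,a)\big)^2\le\frac{5SL}{1+n_k(s,a)}.\tag{4}$$

*Proof.* Condition on $\Theta$. For every $u\in\mathbb R^d$, Hoeffding's lemma shows that
$$\exp\Big(2\langle u,g_k(\vartheta)\rangle-\tfrac12\sum_{t<k}\langle u,z_t\rangle^2\Big)$$
is a supermartingale starting at $1$. Its average over $u\sim\mathcal N(0,V_1^{-1})$ is
$$(\det V_1/\det V_k)^{1/2}\exp\big(2\|g_k(\vartheta)\|^2_{V_k^{-1}}\big).$$
By Ville's maximal inequality, this is at most $1/\delta$ for all $k$ with probability at least $1-\delta$. Then (3) gives $2\|g_k(\vartheta)\|^2_{V_k^{-1}}\le dL$.

Realize the successive transitions from each $(s,a)$ as an i.i.d. sequence. For a given set of next states, its frequency in the first $n$ draws exceeds its probability by more than $\sqrt{SL/n}$ with probability at most $e^{-2SL}$. A union bound over sets, pairs $(s,a)$ and $n\le2TH$ costs $2^S\cdot SA\cdot2TH\,e^{-2SL}\le\delta$. This proves the first assertion.

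For (4), let $x=\|v-v'\|_{V_k}$. The slope bound, Cauchy–Schwarz and $4R\le\kappa$ give
$$x^2\le4dR^2+\kappa\langle g_k(v')-g_k(v),v-v'\rangle\le\tfrac14\kappa^2dL+\kappa\sqrt{2dL}\,x\le\tfrac54\kappa^2dL+\tfrac12x^2 .$$
Thus $x^2\le3\kappa^2dL$. For the kernels, the triangle inequality gives $(1+n_k)\mathrm{TV}^2\le1+4SL\le5SL$. ∎

Apply this construction to the online comparisons, with $T=K$, $\delta=K^{-2}$ and $R$ as in Theorem 4.2. Then $L=\ln(3SAHK^3)$, and $(\vartheta,\eta)$ lies in every $\mathcal C_k$ with probability at least $1-3K^{-2}$.

For a model $M=(v,p)$, write $D_M(\pi,\pi')=J_M(\pi)-J_M(\pi')$. Define the *width*
$$W_k(\pi,\pi')=\sup_{M,M'\in\mathcal C_k}|D_M(\pi,\pi')-D_{M'}(\pi,\pi')|,$$
with $W_k=0$ if $\mathcal C_k$ is empty. It is $\mathcal F_k$-measurable, symmetric and at most $2R$. It obeys the triangle inequality because $D_M(\pi,\pi'')=D_M(\pi,\pi')+D_M(\pi',\pi'')$.

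**Lemma A.2** (Sum of widths). *The widths $w_k=W_k(\pi_k^{(0)},\pi_k^{(1)})$ of the compared policies satisfy*
$$\Big(\sum_{k=1}^K\mathbb E[w_k^2]\Big)^{1/2}\le\big(\tfrac52\kappa d+29R\sqrt{S^2AH}\big)L.$$

*Proof.* Put
$$u_k=\min\{1,\|z_k\|^2_{V_k^{-1}}\},\qquad f_k=\min\Big\{1,\sum_{s,a}\frac{n_{k+1}(s,a)-n_k(s,a)}{1+n_k(s,a)}\Big\}.$$
For nonnegative numbers, $\min\{1,x\}\le2\ln(1+x)$ and $1+\sum_ix_i\le\prod_i(1+x_i)$. Also, $\det V_{k+1}=(1+\|z_k\|^2_{V_k^{-1}})\det V_k$. Telescoping gives
$$\sum_ku_k\le2\ln\frac{\det V_{K+1}}{\det V_1}\le2dL,\qquad \sum_kf_k\le2\sum_{s,a}\ln(1+n_{K+1}(s,a))\le2SAL.\tag{5}$$

Next fix two kernels $\eta,p$ and a policy $\pi$. Along $\tau\sim P_\eta^\pi$, for $h<H$, let
$$\ell_h=\frac{p(s_{h+1}|s_h,a_h)}{\eta(s_{h+1}|s_h,a_h)},\qquad e_h=\mathrm{TV}\big(p(\cdot|s_h,a_h),\eta(\cdot|s_h,a_h)\big).$$
Pointwise,
$$\Big(1-\prod_h\ell_h\Big)_+\le\mathbf 1\Big\{\sum_he_h>1\Big\}+\sum_h(1-\ell_h)_+\mathbf 1\{e_1+\dots+e_h\le1\}.$$
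Given the trajectory up to $(s_h,a_h)$, the mean of $(1-\ell_h)_+$ is $e_h$. Taking expectations therefore yields
$$\mathrm{TV}(P_\eta^\pi,P_p^\pi)\le2\,\mathbb E_{P^\pi_\eta}\min\Big\{1,\sum_he_h\Big\}.\tag{6}$$

Let $\mathbb E_k$ condition on $\mathcal F_k$, $\Theta$ and the two policies of episode $k$. Suppose $(\vartheta,\eta)\in\mathcal C_k$, and take $(v,p),(v',p')\in\mathcal C_k$. Pass between them through
$$(v,p)\to(v,\eta)\to(v',\eta)\to(v',p').$$
By (4) and $2R\le\kappa$, the middle step changes $D(\pi_k^{(0)},\pi_k^{(1)})$ by
$$|\mathbb E_k\langle z_k,v-v'\rangle|\le\kappa\sqrt{3dL}\;\mathbb E_k\sqrt{u_k}.$$
Each outer step changes two policy values. Each of these four changes is at most $R$ times the distance in (6). By (4) and Cauchy–Schwarz over $h$, it is therefore at most $2R\sqrt{5SHL}\;\mathbb E_k\sqrt{f_k}$. Using $w_k\le2R$ when $(\vartheta,\eta)\notin\mathcal C_k$, we obtain
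$$w_k\le\kappa\sqrt{3dL}\;\mathbb E_k\sqrt{u_k}+8R\sqrt{5SHL}\;\mathbb E_k\sqrt{f_k}+2R\,\mathbf 1\{(\vartheta,\eta)\notin\mathcal C_k\}.$$
Minkowski's inequality, Jensen's inequality and (5) now give
$$\Big(\sum_k\mathbb E[w_k^2]\Big)^{1/2}\le\sqrt6\,\kappa dL+8\sqrt{10}\,RL\sqrt{S^2AH}+2R\sqrt{3/K},$$
which is at most the stated bound. ∎

**Proof of Theorem 4.2.** Put $\hat\xi=\hat\vartheta-\hat\theta$. Optimality of $\hat\pi$ gives $D_{\hat\theta,\hat\eta}(\pi^\star,\hat\pi)\le0$. Subtracting this quantity from $\mathrm{SR}(\hat\pi)=D_{\theta,\eta}(\pi^\star,\hat\pi)$ gives
$$\mathrm{SR}(\hat\pi)\le(D_{\vartheta,\eta}-D_{\hat\vartheta,\hat\eta})(\pi^\star,\hat\pi)+\operatorname{osc}(\xi)+\operatorname{osc}(\hat\xi).\tag{7}$$
Let $G$ be the event that $(\vartheta,\eta)$ and $(\hat\vartheta,\hat\eta)$ both belong to $\bigcap_{k\le K}\mathcal C_k$. By (1), $\Pr(G^c)\le6K^{-2}$. On $G$, for every $k\le K$, the first term of (7) is at most
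$$W_k(\pi^\star,\hat\pi)\le W_k(\pi_k^{(0)},\pi^\star)+W_k(\pi_k^{(0)},\hat\pi).\tag{8}$$

Both terms on the right have the law of $w_k$. Indeed, $W_k$ and $\pi_k^{(0)}$ are $\mathcal F_{K+1}$-measurable, so (1) lets us replace $\hat\pi$ by $\pi^\star$ in the second term. Conditioning on $\mathcal F_k$ then lets us replace $\pi^\star$ by $\pi_k^{(1)}$ in either term. Averaging over $k$,
$$\mathbb E\Big[\min_{k\le K}W_k(\pi^\star,\hat\pi)^2\Big]\le\frac4K\sum_{k=1}^K\mathbb E[w_k^2].$$

The vector $\hat\xi$ has the same law as $\xi$, and
$$\mathbb E[\operatorname{osc}(\xi)^2]\le\frac{4B^2}{\lambda^2}\int_0^\infty\min\{1,2de^{-t/2}\}\,dt=\frac{8B^2\ln(2ed)}{\lambda^2}.$$
Since $\mathrm{SR}(\hat\pi)\le\operatorname{osc}(\theta)$, Cauchy–Schwarz gives $\mathbb E[\mathrm{SR}(\hat\pi)^2\mathbf 1_{G^c}]\le\sqrt6R^2/K$. Combining these estimates with Lemma A.2,
$$\sqrt{\mathbb E[\mathrm{SR}(\hat\pi)^2]}\le\frac{(5\kappa d+58R\sqrt{S^2AH})L+2R}{\sqrt K}+\frac{4B\sqrt{2\ln(2ed)}}\lambda\le\Psi.$$
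Cauchy–Schwarz with $\mathbf 1\{\mathrm{SR}(\hat\pi)>0\}$ gives the bound on the mean. Finally, $\bar\pi$ is $\mathcal F_{K+1}$-measurable, so (1) gives
$$q\le\Pr(\hat\pi\ne\bar\pi)+\Pr(\bar\pi\ne\pi^\star)=2\Pr(\bar\pi\ne\pi^\star).\qquad∎$$

### A.2 Offline preferences

**Proof of Theorem 4.3.** Apply Lemma A.1 to $\mathcal D_0$, with
$$T=N,\qquad L=\frac{cN\Delta^2}{24\kappa^2d+160R^2H^2S},\qquad\delta=3SAHNe^{-L}.$$
We may assume $\delta\le1$, since otherwise the theorem is trivial. By (1), both $(\vartheta,\eta)$ and $(\hat\vartheta,\hat\eta)$ lie in $\mathcal C_{N+1}$, except with probability at most $4\delta+2\Pr(\operatorname{osc}(\vartheta)>R)$. A Gaussian union bound gives $\operatorname{osc}(\xi),\operatorname{osc}(\hat\xi)\le\Delta/4$, except with probability at most $4de^{-\lambda^2\Delta^2/(128B^2)}$.

Suppose these events and $\mathcal E$ all hold. Coverage and (4) give
$$\operatorname{osc}(\vartheta-\hat\vartheta)\le\kappa\sqrt{\frac{3dL}{cN}},\qquad \mathrm{TV}(P^\pi_\eta,P^\pi_{\hat\eta})\le H\sqrt{\frac{5SL}{cN}}\quad\text{for all }\pi.$$
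The second bound follows by coupling the transitions one at a time. The first term of (7) is thus at most
$$\big(\kappa\sqrt{3d}+2RH\sqrt{5S}\big)\sqrt{L/(cN)}\le\Delta/2.$$
Hence $\mathrm{SR}(\hat\pi)\le\Delta$, and the gap condition forces $\mathrm{SR}(\hat\pi)=0$. ∎

### A.3 Lower bounds

**Proof of Theorem 4.1.** Let $Q_t$ be the law of the data and the output given $\theta=t$. We first show that, for $0<t\le1/(2m)$ and every event $E$,
$$Q_t(E^c)+Q_{-t}(E)\ge1/e.\tag{9}$$

*Case I: $m=\beta(N+K)$.* Condition on $\xi$. Since $\ln\sigma$ is $1$-Lipschitz and feature differences lie in $[-1,1]$, replacing $t$ by $-t$ multiplies each label probability by at least $e^{-2\beta t}$. The learner's decision rules are the same under both laws. Therefore $Q_{-t}(E)\ge e^{-2mt}Q_t(E)\ge Q_t(E)/e$, which gives (9).

*Case II: $m=\lambda$.* The data depend on $\theta$ only through $\vartheta$. Hence
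$$\mathrm{TV}(Q_t,Q_{-t})\le\mathrm{TV}\big(\mathcal N(t,\lambda^{-2}),\mathcal N(-t,\lambda^{-2})\big)\le\frac{2\lambda t}{\sqrt{2\pi}}<0.4,$$
which again gives (9).

Let $E$ be the event that the output policy plays $+1$ with probability at least $1/2$. Regret is at least $t/2$ on $E^c$ when $\theta=t$, and on $E$ when $\theta=-t$. Integrate (9) over $t\in[1/(4m),1/(2m)]\subset[0,1]$, where the standard normal density exceeds $0.24$. This gives
$$\Pr\Big(\mathrm{SR}\ge\frac1{8m}\Big)\ge\frac{0.24}{4em}\ge\frac1{50m}.$$

In this instance, the square of (2) equals
$$40\,\delta_2\,\frac{\ln(2K)+\ln(2/\delta_1)}{2K+(2K-1)\ln(2/\delta_1)}\le40\,\delta_2.$$
If $\gamma\le1/2$, then $\delta_2\le3e^{-N/32}$. So (2) is at most $11e^{-N/64}$ for all $K$ and $\delta_1$.

For $\beta=\lambda=4$ and $N=400$, we have $\gamma<0.17$ whatever the value of $\Delta_{\min}$, and $11e^{-N/64}<1/32$. With $\delta_1=10^{-3}$, the Claim gives $\Pr(\mathrm{SR}\ge1/32)\le0.003$. The lower bound with $m=4$ makes this probability at least $0.005$, a contradiction. ∎

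**Other readings of the Claim.**

1. *Bounded rewards.* Keep the rater unchanged and use $r_\theta(a)=\frac12+\frac a2\max\{-1,\min\{1,\theta\}\}\in[0,1]$. Regret is unchanged for $|\theta|\le1$, the only range used above.

2. *Side conditions.* AJRW assume positive state visitation probabilities, and here they equal $1$. Their Lemma 4.3 also assumes $\beta>2\ln(2\sqrt d)/|B\lambda^2-2\Delta_{\min}|$. Our numerical example satisfies this whenever $\Delta_{\min}\le1$. That is true on the event used in the proof, and always true in the bounded version.

3. *Averaged regret or fresh rater noise.* Fix $K$ and any $\beta,\lambda\in(0,\infty)$. For large $N$ we have $\gamma\le1/2$ surely. Suppose the Claim held for any conditional expectation of $\mathrm{SR}$, including $\mathrm{SR}$ itself or its mean. Letting $\delta_1\to0$ would give $\mathbb E[\mathrm{SR}]\le11e^{-N/64}$. But Case I gives
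$$\mathbb E[\mathrm{SR}]\ge\frac1{400\beta^2(N+K)^2},$$
a contradiction for large $N$. Case I also applies when $\xi$ is redrawn for every label: condition on all the draws.

**Proof of Proposition 4.4.** (a) Take three states with one-hot features and rewards $\theta=(0,u,1)$, where $u$ is uniform on $\{1/3,2/3\}$. Start in the first state. One action leads to the second state. The other leads to the first or third with equal probability. The dynamics are known, and a fixed policy generates the offline trajectories. The two values of $u$ have opposite optimal first actions, and a mistake costs $1/6$.

Two trajectories with the same final state receive a fair-coin label under both values of $u$. Otherwise their returns differ by at least $1/3$, with a sign that does not depend on $u$. The two label laws are therefore always within $e^{-\beta/3}$ in total variation. Coupling the experiments label by label gives
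$$\mathbb E[\mathrm{SR}]\ge\tfrac1{12}\big(1-(N+K)e^{-\beta/3}\big)\ge\tfrac1{24}.$$

(b) Take states $1,\dots,S$, initial state $1$, and actions $a,b$. The rewards are known: $r(1,a)=1/2$, $r(2,\cdot)=1$, and all others are zero. Thus $\phi=r$ and $\theta=1$. The rows of $\eta$ have independent $\mathrm{Dir}(1,\dots,1)$ priors, so the MAP estimate of a visited row is its empirical law.

Let $U=\{1,2\}$. Under a kernel $p$, with an optimal second action, opening with $a$ has value in $[\frac12,\frac12+p(U|1,a)]$. Opening with $b$ has value in $[p(2|1,b),\,p(U|1,b)]$.

Each of the three offline pairs compares the two openings. Condition on the event that all three offline $b$-transitions reach state $2$. It has probability $6/(S(S+1)(S+2))\ge S^{-3}$. Until PSPL opens with $b$, the posterior of $\eta(U|1,b)$ is $\mathrm{Beta}(5,S-2)$. A sampled policy therefore opens with $b$ with probability at most
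$$\Pr\big(\mathrm{Beta}(5,S-2)\ge\tfrac12\big)=\Pr\big(\mathrm{Bin}(S+2,\tfrac12)\le4\big)=O(S^42^{-S}).$$
By a union bound, all $2K$ online trajectories open with $a$, with conditional probability $1-o(1)$ as $S\to\infty$.

The frequency of $U$ among the first $2K+3$ draws from row $(1,a)$ has conditional mean $2/S$. The conditional mean of $\eta(U|1,b)$ is $5/(S+3)$. By Markov's inequality, both quantities are at most $1/4$ with conditional probability $1-o(1)$.

When all these events occur, the MAP model values $b$ at $1$ and $a$ at no more than $3/4$. It selects $b$, whose true regret is at least $1/4$. Hence $\mathbb E[\mathrm{SR}]\ge(1-o(1))/(4S^3)\ge1/(5S^3)$ for large $S$. ∎
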